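# The self-adaptive accelerated extra-gradient algorithm beyond Lipschitz operators and summable stepsize increments

Claude

*Autonomous unpublished manuscript*

## Abstract

Adegoke, Jolaoso and Oduwole train extreme learning machines with GAME, a relaxed double inertial version of Tseng's method whose stepsize may grow by $\zeta_n$ at iteration $n$. Their analysis needs a Lipschitz operator and convergent stepsizes, and the usual way to secure the latter is to assume $\sum\zeta_n<\infty$. We determine how far each restriction can be relaxed without changing the algorithm. With summable increments, GAME solves all solvable continuous monotone variational inequalities in finite dimensions with $\|Fx\|\le\omega(\|x\|)$ if and only if $\int^\infty dr/\omega(r)=\infty$. With a Lipschitz operator, summability is unnecessary: the method converges whenever $\zeta_n\le n^{-1}\exp(o(\sqrt{\log n}))$, and a planar example shows that $o$ cannot be replaced by $O$. Both convergence theorems extend to Hilbert spaces. For strongly pseudomonotone Lipschitz operators, convergence is R-linear as soon as the averages of $\zeta_n$ tend to zero.

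## 1. Introduction

An extreme learning machine (ELM) [7] is a network with one randomly generated hidden layer, in which only the output weights $x$ are trained. Given the hidden layer matrix $\mathbf H$ and targets $y$, sparse weights are obtained by minimizing a loss of $\mathbf Hx-y$ over an $\ell_1$ ball. The squared loss has a Lipschitz gradient. Robust losses such as $|t|^r$ with $1<r<2$ do not.

Adegoke, Jolaoso and Oduwole [1] treat training as a variational inequality and propose a general adaptive accelerated method (GAME). They state convergence for monotone Lipschitz operators, and an R-linear rate under strong pseudomonotonicity. Their proofs treat the stepsizes as nonincreasing, although the update lets them grow by $\zeta_n>0$. This is harmless if $\sum\zeta_n<\infty$, because the stepsizes then converge. The first experiment in [1], however, uses $\zeta_n=1/(10n+9)$. For such increments the usual argument no longer rules out infinitely many steps that are too long and move away from the solutions. The same difficulty arises when the operator is not Lipschitz. This paper controls these steps in both situations.

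Section 2 reviews earlier work, lists the contributions and collects the tools. Section 3 recalls the algorithm and proves the convergence results. Section 4 shows that the conditions are sharp, and Section 5 concludes.

## 2. Problem and preliminaries

### 2.1 A variational inequalities approach

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$. We seek $p\in\mathcal K$ such that
$$\langle Fp,x-p\rangle\ge0\qquad\text{for all }x\in\mathcal K.$$
Let $N_{\mathcal K}$ be the normal cone and $T=F+N_{\mathcal K}$. The solution set is $S=T^{-1}(0)$.

Tseng's method [15] uses one projection per iteration. Boţ, Sedlmayer and Vuong [5] studied it with relaxation and inertia, and double inertial steps appear in [17, 18]. The stepsize rule of [1] is that of Liu and Yang [8], who take summable increments. These works concern Lipschitz operators.

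The work closest to ours is by Wang, Liu and Yang [16]. They analyze the non-inertial method with the same rule and summable increments, for operators that are uniformly continuous on all of $\mathcal H$. Such operators grow at most linearly. Other iterations with other stepsize rules avoid line searches under local Lipschitz continuity [9, 11], or under generalized smoothness and quasi-sharpness [6]. We know of no earlier convergence proof for the rule of [8] with non-summable increments.

Our contributions are as follows.

- We prove convergence for continuous operators under an integral growth condition, even if the stepsizes tend to zero (Theorem 3.3). The condition is necessary (Theorem 4.1).
- For Lipschitz operators we prove convergence with non-summable increments, including all $\zeta_n=O(1/n)$ (Theorem 3.6). This fails for the class $\zeta_n=O(n^{-r})$, for every $r<1$ (Theorem 4.2).
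- We extend the linear convergence theorem of [1] in both directions, and to the ELM problem with a rank-deficient matrix (Theorem 3.7).

The inertial sequences need not be monotone, and our parameter range contains those of [1].

### 2.2 Mathematical tools

The operator $F$ is *pseudomonotone* on $\mathcal K$ if, for $x,y\in\mathcal K$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. It is *strongly pseudomonotone* if the conclusion can be strengthened to $\langle Fy,y-x\rangle\ge\kappa\|y-x\|^2$ with a fixed $\kappa>0$.

If $F$ is continuous and monotone on $\mathcal K$, then $T$ is maximal monotone [13]. Consequently $I+hT$ is onto for every $h>0$, and $q_j\in Tp_j$, $p_j\rightharpoonup p$, $q_j\to0$ imply $p\in S$; see [3].

**Lemma 2.1.** *Let $T$ be maximal monotone, $q\in Tp$ and $h>0$. There is a pair $(p',q')$ with $q'\in Tp'$, $p'=p-hq'$ and $\|q'\|\le\|q\|$.*

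*Proof.* Surjectivity of $I+hT$ gives the pair. Monotonicity gives $\langle q'-q,q'\rangle\le0$. ∎

**Lemma 2.2** (Opial; see [3]). *Let $S\ne\emptyset$. If $\lim\|s_n-p\|$ exists for all $p\in S$, and every weak sequential cluster point of $\{s_n\}$ is in $S$, then $\{s_n\}$ converges weakly to a point of $S$.*

## 3. Algorithm and convergence results

The following two assumptions hold throughout this section.

**Assumption 1.** $F$ is uniformly continuous on bounded subsets of $\mathcal H$ and pseudomonotone on $\mathcal K$, and $S\neq\emptyset$.

In finite dimensions the first requirement is just continuity. In general it implies that $F$ is bounded on bounded sets and that $S$ is closed.

The parameters of the method are $\mu\in(0,1)$, $\rho\in(0,1]$ and $\alpha_n,\beta_n\in[0,1]$. Put
$$\theta_n=(1-\rho)\alpha_n+\rho\beta_n,\qquad t_n=\sum_{k\ge n}\theta_n\theta_{n+1}\cdots\theta_k .$$
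Weights of this kind are due to Attouch and Cabot [2].

**Assumption 2.** We have $\theta:=\sup_n\theta_n<1$, and $\tau_0:=\sup_n|t_n-\beta_n|$ satisfies
$$\frac{\rho(1+2\tau_0)}{1-\theta}<\frac2{1+\mu}.\tag{1}$$

### 3.1 The algorithm

**Algorithm 1** (GAME [1]). Choose $s_0,s_1\in\mathcal H$, $\lambda_1>0$ and increments $\zeta_n\ge0$. For $n\geq1$ compute
$$\begin{aligned}
a_n&=s_n+\alpha_n(s_n-s_{n-1}),\qquad b_n=s_n+\beta_n(s_n-s_{n-1}),\\
c_n&=P_{\mathcal K}(b_n-\lambda_nFb_n),\\
s_{n+1}&=(1-\rho)a_n+\rho\big(c_n-\lambda_n(Fc_n-Fb_n)\big),\\
\lambda_{n+1}&=\min\left\{\frac{\mu\|b_n-c_n\|}{\|Fb_n-Fc_n\|},\ \lambda_n+\zeta_n\right\},
\end{aligned}$$
where the quotient is $+\infty$ if $Fb_n=Fc_n$.

We write
$$\delta_n=s_n-s_{n-1},\quad d_n=b_n-c_n,\quad u_n=\lambda_n(Fb_n-Fc_n),\quad g_n=d_n-u_n,\quad v_n=g_n/\lambda_n.$$
The projection gives $d_n/\lambda_n-Fb_n\in N_{\mathcal K}(c_n)$. Together with the update of $s_n$, this yields
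$$v_n\in Tc_n,\qquad \delta_{n+1}=\theta_n\delta_n-\rho g_n.\tag{2}$$

By (1) we can fix $\tau>\tau_0$ and $\sigma\in(\mu,1)$ such that
$$\Gamma:=\frac{\rho(1+2\tau)}{1-\theta}<\frac2{1+\sigma}.$$
Call the index $n$ *regular* if $\|u_n\|\le\sigma\|d_n\|$, and *long* otherwise. Set $\gamma=\mu/\sigma<1$ and
$$D_n=\big(\|d_n\|^2+\|\delta_n\|^2\big)^{1/2},\qquad 
\varepsilon_n=\begin{cases}0,&n\text{ regular},\\ \|u_n\|,&n\text{ long}.\end{cases}$$
The letter $C$ denotes positive constants that are independent of the iteration indices and may change from line to line.

**Lemma 3.1.** *If $n$ is long, then $\lambda_{n+1}\le\gamma\lambda_n$. For every $N$,*
$$(1-\gamma)\sum_{n\le N,\ n\text{ long}}\lambda_n\le\lambda_1+\sum_{n\le N}\zeta_n.\tag{3}$$
*If $F$ is $L$-Lipschitz, then $\lambda_n\ge\underline\lambda:=\min\{\lambda_1,\mu/L\}$.*

*Proof.* For long $n$, we have $\lambda_{n+1}\le\mu\lambda_n\|d_n\|/\|u_n\|\le\gamma\lambda_n$. For regular $n$, we have $\lambda_{n+1}\le\lambda_n+\zeta_n$. Telescoping gives (3). Finally, Lipschitz continuity gives $\lambda_{n+1}\ge\min\{\mu/L,\lambda_n\}$. ∎

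### 3.2 Convergence results

Let $w_n=1+t_{n+1}$, so that $1\le w_n\le1/(1-\theta)$ and $t_n=\theta_nw_n$. Define
$$z_n=s_n+t_n\delta_n,\qquad h_n=\rho w_n\lambda_n,\qquad H_n(p)=\|z_n-p\|^2+\tau(1+t_n)\|\delta_n\|^2 .$$
By (2), $z_{n+1}=s_n+w_n\delta_{n+1}=z_n-h_nv_n$. Also $z_n-b_n=(t_n-\beta_n)\delta_n$. The definitions therefore give
$$H_n(c_n)\le CD_n^2,\qquad \|b_n-p\|^2\le CH_n(p),\qquad \lambda_n\|v_n\|\le2D_n+\varepsilon_n.\tag{4}$$

Solodov and Svaiter [14] observed that Tseng's step is an inexact proximal step. The next lemma lets us compare $z_n$ with exact proximal sequences as well as with solutions, in the spirit of the almost-orbits of [10].

**Lemma 3.2.** *There are $\eta,B>0$, depending only on $\rho,\theta,\tau_0,\tau,\sigma$, with the following property. If $p'=p-h_nq$ and $\langle v_n-q,c_n-p'\rangle\ge0$, then*
$$H_{n+1}(p')\le H_n(p)-\eta D_n^2+B\varepsilon_n^2+B\lambda_n^2\|q\|^2,\tag{5}$$
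$$H_{n+1}(p')\le H_n(p)+B(D_n^2+\varepsilon_n^2).\tag{6}$$
*In particular,*
$$H_{n+1}(p)\le H_n(p)-\eta D_n^2+B\varepsilon_n^2\qquad(p\in S).\tag{7}$$

*Proof.* Since $z_{n+1}-p'=z_n-p-h_n(v_n-q)$,
$$\begin{aligned}
\|z_{n+1}-p'\|^2-\|z_n-p\|^2
&=-2h_n\langle v_n-q,z_{n+1}-p'\rangle-h_n^2\|v_n-q\|^2\\
&\le-2h_n\langle v_n-q,z_{n+1}-c_n\rangle-h_n^2\|v_n-q\|^2\\
&=\|z_{n+1}-c_n\|^2-\|z_n-c_n-h_nq\|^2 .
\end{aligned}$$
With $Q_n=H_{n+1}(c_n)-H_n(c_n)$, this becomes
$$H_{n+1}(p')-H_n(p)\le Q_n+2h_n\langle q,z_n-c_n\rangle-h_n^2\|q\|^2.\tag{8}$$

We next estimate $Q_n$. From $z_n-c_n=d_n+(t_n-\beta_n)\delta_n$ and Young's inequality,
$$\|z_{n+1}-c_n\|^2-\|z_n-c_n\|^2\le(1+\tau_0)\rho^2w_n^2\|g_n\|^2-2\rho w_n\langle g_n,d_n\rangle+\tau_0\|\delta_n\|^2.$$
From (2) and convexity of the squared norm,
$$w_n\|\delta_{n+1}\|^2\le t_n\|\delta_n\|^2+\frac{\rho^2w_n}{1-\theta}\|g_n\|^2.$$
Add $\tau$ times the second inequality to the first, and use $2\langle g_n,d_n\rangle=\|g_n\|^2+\|d_n\|^2-\|u_n\|^2$. We obtain
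$$Q_n\le-(\tau-\tau_0)\|\delta_n\|^2+\rho w_n\big[(\Gamma-1)\|g_n\|^2-\|d_n\|^2+\|u_n\|^2\big].$$
For regular $n$ the bracket is at most $-\eta_0\|d_n\|^2$, where
$$\eta_0=1-\sigma^2-(\Gamma-1)_+(1+\sigma)^2>0.$$
For long $n$ we have $\|g_n\|\le(1+1/\sigma)\varepsilon_n$, so the bracket is at most $-\|d_n\|^2+C\varepsilon_n^2$. Hence $Q_n\le-2\eta D_n^2+C\varepsilon_n^2$ for some $\eta>0$.

By (4) and Young's inequality, the sum of the last two terms of (8) is at most $\eta D_n^2+C\lambda_n^2\|q\|^2$. This gives (5). The same sum is at most $\|z_n-c_n\|^2\le CD_n^2$, which gives (6).

For $p\in S$, pseudomonotonicity gives
$$\langle v_n,c_n-p\rangle\ge\langle Fc_n,c_n-p\rangle\ge0.\tag{9}$$
So (7) is the case $q=0$ of (5). ∎

We first remove Lipschitz continuity.

**Theorem 3.3.** *Let $\sum\zeta_n<\infty$.*

*(i) The sequence $\{s_n\}$ is bounded if there is a nondecreasing $\omega:[0,\infty)\to(0,\infty)$ such that*
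$$\|Fx\|\le\omega(\|x\|)\quad(x\in\mathcal H),\qquad\int_0^\infty\frac{dr}{\omega(r)}=\infty.\tag{10}$$

*(ii) Suppose that $\{s_n\}$ is bounded. If $F$ is monotone on $\mathcal K$, then $\{s_n\}$ converges weakly to a solution. If $\dim\mathcal H<\infty$, or if $F$ is strongly pseudomonotone on $\mathcal K$, then it converges strongly to a solution.*

*Proof.* (i) We use a discrete form of Bihari's argument [4]. Let $\Phi(r)=\int_0^rdt/\omega(t)$. Since $\omega$ is nondecreasing,
$$\Phi(r+t\omega(r))\le\Phi(r)+t\qquad(r,t\ge0).\tag{11}$$
Fix $p\in S$. By (4), choose $C_0$ with $\|b_n-p\|\le C_0H_n(p)^{1/2}$, and set
$$r_n=\|p\|+C_0\max_{k\le n}H_k(p)^{1/2},\qquad r_n'=r_n+\lambda_n\omega(r_n).$$
Then $\|b_n\|\le r_n$. Also $\|c_n\|\le r_n'$, because $\|c_n-p\|\le\|b_n-p\|+\lambda_n\|Fb_n\|$. Hence $\varepsilon_n\le2\lambda_n\omega(r_n')$.

By (7), $r_{n+1}=r_n$ for regular $n$, and $r_{n+1}\le r_n'+C\lambda_n\omega(r_n')$ for long $n$. In the latter case, two applications of (11) give $\Phi(r_{n+1})\le\Phi(r_n)+C\lambda_n$. By (3), $\{\Phi(r_n)\}$ is bounded. By (10), $\{r_n\}$ is bounded, and therefore so is $\{s_n\}$.

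(ii) The sequences $\lambda_n$, $b_n$, $Fb_n$, $c_n$ and $Fc_n$ are bounded. Thus $\varepsilon_n\le C\lambda_n$, and (3) gives $\sum\varepsilon_n^2<\infty$. By (7), $\sum D_n^2<\infty$ and $H_n(p)$ converges for each $p\in S$. In particular $z_n-s_n\to0$, $c_n-s_n\to0$, and $\lim\|s_n-p\|$ exists for each $p\in S$.

We claim that $v_{m_j}\to0$ along some subsequence. If $\inf\lambda_n>0$, this follows from (4). Otherwise $\lambda_{n+1}<\lambda_n$ for infinitely many $n$. For these $n$, the stepsize rule gives $\mu\|d_n\|<\lambda_n\|Fb_n-Fc_n\|$, and so
$$\|v_n\|\le(1+1/\mu)\|Fb_n-Fc_n\|.$$
The right side tends to zero by Assumption 1, since $d_n\to0$. This proves the claim.

If $\dim\mathcal H<\infty$, take a cluster point of $\{c_{m_j}\}$. It is a solution, as we see by passing to the limit in $\langle Fc_{m_j}-v_{m_j},x-c_{m_j}\rangle\ge0$ for $x\in\mathcal K$. If $F$ is strongly pseudomonotone, the first inequality in (9) gives
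$$\kappa\|c_n-p\|\le\|v_n\|\qquad(p\in S).\tag{12}$$
In both cases a subsequence of $\{s_n\}$ converges strongly to some $p\in S$. Since $\lim\|s_n-p\|$ exists, the whole sequence does.

Now let $F$ be monotone on $\mathcal K$. Fix $m$ and start from $(p^m_m,q^m_m)=(c_m,v_m)$. Lemma 2.1 produces pairs with
$$q^m_n\in Tp^m_n,\qquad p^m_{n+1}=p^m_n-h_nq^m_{n+1},\qquad\|q^m_n\|\le\|v_m\|\qquad(n\ge m).$$
Since $T$ is monotone, (6) applies at every step. With (4), it gives
$$\sup_{n\ge m}\|z_n-p^m_n\|^2\le C\sum_{k\ge m}(D_k^2+\varepsilon_k^2),$$
and the right side tends to zero as $m\to\infty$.

Let $\bar s$ be any weak sequential cluster point of $\{s_n\}$, and choose $n_j\ge m_j$ with $z_{n_j}\rightharpoonup\bar s$. Then $p^{m_j}_{n_j}\rightharpoonup\bar s$ and $q^{m_j}_{n_j}\to0$, so $\bar s\in S$. Lemma 2.2 completes the proof. ∎

**Remark 3.4.** Condition (10) allows linear growth and growth of order $r\log r$. It can be dropped altogether at the cost of finitely many extra evaluations over the whole run. Before accepting step $n$, halve $\lambda_n$ and recompute $c_n$ for as long as $\|u_n\|^2>\mu^2\|d_n\|^2+\lambda_n$. This is a relaxed form of the backtracking in [15], and it terminates because $\|u_n\|=O(\lambda_n)$ for fixed $b_n$.

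Inequalities (3) and (7) persist, and accepted long steps satisfy $(1-\gamma^2)\varepsilon_n^2\le\lambda_n$. So if $\sum\zeta_n<\infty$, the iterates and all trial points are bounded, and $\|Fb_n-Fc_n\|\le M$ in all trials for some $M>0$. A halving then requires $\lambda_n>M^{-2}$. The total decrease of the stepsize is at most $\lambda_1+\sum\zeta_n$, so there are only finitely many halvings. After the last one, Theorem 3.3(ii) applies.

We turn to non-summable increments. Suppose that $F$ is $L$-Lipschitz on $\mathcal H$. If $q\in Tp$, then $p=P_{\mathcal K}(p-\lambda_nFp+\lambda_nq)$. Nonexpansiveness of the projection gives
$$\|d_n\|\le(2+\lambda_nL)\|b_n-p\|+\lambda_n\|q\|.$$
Since $\varepsilon_n\le\lambda_nL\|d_n\|$, it follows from (4) that
$$\varepsilon_n^2\le C(1+\lambda_n)^4\big(H_n(p)+\lambda_n^2\|q\|^2\big)\qquad(q\in Tp).\tag{13}$$

The next lemma bounds the error of a long step by the descent terms of the preceding steps. Put $\Lambda_n=3+\max_{k\le n}\lambda_k$.

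**Lemma 3.5.** *Let $F$ be Lipschitz on $\mathcal H$ and monotone on $\mathcal K$. There are $\xi,C>0$ with the following property. Let $M\ge1$ and $n>2M$ be integers, let $I=\{n-2M,\dots,n\}$, and suppose $\sum_{k\in I}\zeta_k\le\underline\lambda$. Then $I$ contains at most $C\log\Lambda_n$ long indices, and*
$$\varepsilon_n^2\le\exp(C\log^2\Lambda_n)\,M^{-\xi}\sum_{k\in I}D_k^2.$$

*Proof.* Write $\Lambda=\Lambda_n$, and let $J$ be the number of long indices in $I$. We always have $\lambda_{k+1}\le\lambda_k\exp(\zeta_k/\underline\lambda)$. So Lemma 3.1 gives $\underline\lambda\le\lambda_{n+1}\le e\gamma^J\Lambda$, and hence $J\le C\log\Lambda$. Note also that $\lambda_i\le\lambda_k+\underline\lambda\le2\lambda_k$ for $k\le i$ in $I$.

For $k\in I$ define
$$\Psi_k=\inf\Big\{H_k(p)+B\|q\|^2\sum_{i=k}^n\lambda_i^2\ :\ p\in\mathcal K,\ q\in Tp\Big\}.$$
Apply Lemma 2.1 with $h=h_k$ to an arbitrary pair $(p,q)$, use (5) with $q'$ in place of $q$, and take the infimum. This gives
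$$\Psi_{k+1}\le\Psi_k-\eta D_k^2+B\varepsilon_k^2\qquad(k<n).\tag{14}$$
We also have
$$\Psi_k\le C(n-k+1)(D_k+\varepsilon_k)^2,\qquad \varepsilon_k^2\le C\Lambda^4\Psi_k.\tag{15}$$
The first bound follows from (4) by testing the infimum with $(c_k,v_k)$. The second follows from (13).

Combining (14) and (15), we find a constant $\xi\in(0,1)$ such that, for $k<n$,
$$\Psi_{k+1}\le\exp\Big(-\frac{\xi}{n-k+1}\Big)\Psi_k\times\begin{cases}1,&k\text{ regular},\\ C\Lambda^4,&k\text{ long},\end{cases}\tag{16}$$
where we may take $C\geq1$.

Choose $j\in\{n-2M,\dots,n-M\}$ with $D_j^2\le M^{-1}\sum_{k\in I}D_k^2$. Since $\varepsilon_j\le L\Lambda D_j$, (15) gives $\Psi_j\le C\Lambda^2\sum_{k\in I}D_k^2$. Iterate (16) from $j$ to $n-1$, and use $\sum_{k=j}^{n-1}(n-k+1)^{-1}\ge\log(M/2)$. Then
$$\varepsilon_n^2\le C\Lambda^4\Psi_n\le C\Lambda^6(C\Lambda^4)^J(2/M)^{\xi}\sum_{k\in I}D_k^2.$$
The bound on $J$ finishes the proof. ∎

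**Theorem 3.6.** *Let $F$ be Lipschitz on $\mathcal H$ and monotone on $\mathcal K$. Assume one of the following:*

*(a) $\zeta_n\le n^{-1}\exp\big(o(\sqrt{\log n})\big)$, for example $\zeta_n=O(1/n)$;*

*(b) $\zeta_n\to0$ and $\sup_n\lambda_n<\infty$.*

*Then $\sum\|b_n-c_n\|^2<\infty$, $\sum\|v_n\|^2<\infty$, and $\{s_n\}$ converges weakly to a solution.*

*Proof.* Let
$$\bar\zeta_n=\max\Big\{\frac1n,\ \sup_{k\ge n/2}\zeta_k\Big\},\qquad M_n=\lfloor\bar\zeta_n^{-1/2}\rfloor,\qquad I_n=\{n-2M_n,\dots,n\}.$$
The sequence $M_n$ is nondecreasing, tends to infinity, and satisfies $M_n\le\sqrt n$. For large $n$ we have $I_n\subset[n/2,n]$ and $\sum_{k\in I_n}\zeta_k\le(2M_n+1)M_n^{-2}\le\underline\lambda$. So Lemma 3.5 applies to $I_n$.

In case (a), $M_n\ge n^{1/3}$ for large $n$. Moreover, for every $r>0$,
$$\Lambda_n\le3+\lambda_1+\sum_{k\le n}\zeta_k\le C_r+(1+\log n)e^{r\sqrt{\log n}},$$
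so $\log^2\Lambda_n=o(\log n)$. In case (b), $\Lambda_n$ is bounded. In both cases $\log^2\Lambda_{2k}=o(\log M_k)$, and therefore
$$\chi_k:=C\log\Lambda_{2k}\,\exp(C\log^2\Lambda_{2k})\,M_k^{-\xi}\to0,$$
where $C$ is the constant of Lemma 3.5.

Take $n_0$ so large that the statements on $I_n$ hold for $n\ge n_0$, and $B\chi_k\le\eta/2$ for $k\ge n_0/2$. Fix $k$, and consider the long indices $n\ge n_0$ with $k\in I_n$. They lie in $[k,2k]$. If $n^*$ is the largest of them, they all belong to $I_{n^*}$. Hence there are at most $C\log\Lambda_{2k}$ of them. Summing the estimate of Lemma 3.5 over the long indices gives
$$B\sum_{n=n_0}^N\varepsilon_n^2\le B\sum_{n_0/2\le k\le N}\chi_kD_k^2\le\frac\eta2\sum_{k=1}^ND_k^2.\tag{17}$$

Summing (7) now yields, for $p\in S$ and every $N\geq n_0$,
$$\frac\eta2\sum_{k=1}^ND_k^2\le H_1(p)+B\sum_{n<n_0}\varepsilon_n^2.$$
Thus $\sum D_n^2<\infty$, and $\sum\varepsilon_n^2<\infty$ by (17). By (4) and $\lambda_n\ge\underline\lambda$, we get $\sum\|v_n\|^2<\infty$.

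By (7), $\lim\|s_n-p\|$ exists for every $p\in S$. Since $c_n-s_n\to0$ and $v_n\to0$, every weak sequential cluster point of $\{s_n\}$ is in $S$. Lemma 2.2 applies. ∎

Capping the stepsize at any $\bar\lambda\ge\lambda_1$ amounts to lowering $\zeta_n$. So with a cap, (b) permits every sequence $\zeta_n\to0$.

### 3.3 Linear convergence result

**Theorem 3.7.** *The sequence $\{s_n\}$ converges R-linearly to a solution in each of the following cases.*

*(i) $F$ is Lipschitz on $\mathcal H$ and strongly pseudomonotone on $\mathcal K$, and $N^{-1}\sum_{n\le N}\zeta_n\to0$.*

*(ii) $F$ is strongly pseudomonotone on $\mathcal K$, satisfies (10), and is Lipschitz on a neighbourhood of the solution, and $\sum\zeta_n<\infty$.*

*(iii) The hypotheses of Theorem 3.6 hold, and there are $\kappa,r>0$ such that $\kappa\operatorname{dist}(x,S)\le\|v\|$ whenever $v\in Tx$ and $\|v\|\le r$.*

*Proof.* In case (ii), Theorem 3.3 and its proof show that $b_n$ and $c_n$ tend to the solution. Hence $\lambda_{n+1}\ge\min\{\mu/L,\lambda_n\}$ for large $n$, where $L$ is the local Lipschitz constant. So $\inf\lambda_n>0$, and by (3) there are only finitely many long indices. In the other two cases, $\inf\lambda_n>0$ by Lemma 3.1.

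In all cases $\kappa\operatorname{dist}(c_n,S)\le\|v_n\|$ for large $n$, by (12) or by Theorem 3.6. Put $G_n=\inf_{p\in S}H_n(p)$. For large regular $n$, (4) gives $G_n\le CD_n^2$. By (7), there is $\nu>0$ such that $G_{n+1}\le e^{-\nu}G_n$ for these $n$.

For long $n$ in cases (i) and (iii), use (7), (13) with $q=0$, and $\inf\lambda_n>0$. They give
$$G_{n+1}\le C(1+\lambda_n)^4G_n\le e^{-\nu+C\lambda_n}G_n.$$
By (3), in all three cases,
$$G_{N+1}\le C\exp\Big(-\nu N+C\sum_{n\le N}\zeta_n\Big)\le Ce^{-\nu N/2}.$$
Since $\tau\|\delta_n\|^2\le G_n$, the sequence $\{s_n\}$ converges R-linearly. Since $\operatorname{dist}(z_n,S)^2\le G_n$, its limit is in $S$. ∎

In finite dimensions, the error bound in (iii) holds whenever $F$ is affine, $\mathcal K$ is polyhedral and $S\neq\emptyset$ [12]. Thus (iii) covers the ELM problem with squared loss for every matrix $\mathbf H$.

**Remark 3.8** (Inertia and relaxation). If $\beta_n\le\alpha_n\le\bar\alpha<1$, then $\beta_n\le t_n\le\bar\alpha/(1-\bar\alpha)$. The left side of (1) is then at most $\rho(1+\bar\alpha)/(1-\bar\alpha)^2$. This quantity is at most $1$ in both parameter ranges of [1]:

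- The weak convergence proof there takes $\rho<1/(1+r)$ and $\bar\alpha=1-\sqrt{2/r}$ with $r>2$.
- The hypotheses of the linear theorem there imply $1-\bar\alpha\ge\rho/(1-\rho)$ and $(1+\bar\alpha)/(1-\bar\alpha)\le1/(1-\rho)$, for $\bar\alpha=\sup\alpha_n$.

For constant $\alpha_n=\beta_n$, (1) reduces to the condition of [5].

The first experiment of [1] uses $\rho=0.6$, $\alpha_n=0.5$, $\beta_n=0.2$, $\mu=0.4$ and $\zeta_n=1/(10n+9)$. This choice lies outside both ranges above. The left side of (1) is below $1.36$ and the right side is $10/7$, so Theorems 3.6 and 3.7 cover it.

## 4. Examples showing sharpness

### 4.1 Growth of the operator

**Theorem 4.1.** *Fix any $\mu\in(0,1)$, $\rho\in(0,1]$ and $\alpha_n,\beta_n\in[0,1]$. Let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing with $\int_0^\infty dr/\omega(r)<\infty$. For $\mathcal K=\mathcal H=\mathbb R$, there exist a nondecreasing locally Lipschitz $F$ with $F(0)=0$ and $|F(x)|\le\omega(|x|)$, summable increments $\zeta_n>0$, and starting values such that $s_n\to\infty$.*

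*Proof.* Put $A=64/\rho$, $m_0=8A/\omega(0)$, and $m_j=2^{j+3}A/\omega(2^{j-9})$ for $j\ge1$. Since $2^j/\omega(2^j)\le2\int_{2^{j-1}}^{2^j}dr/\omega(r)$, the sequence $\{m_j\}$ is summable. So is
$$\hat m_j=\sum_{i\ge0}2^{-|i-j|/9}m_i\ \ge m_j.$$
Moreover $\hat m_i\le2\hat m_j$ whenever $|i-j|\le9$.

We construct numbers $R_1=1$ and $R_{k+1}\in[256R_k,259R_k]$ recursively. Given $R_k$, set
$$j_k=\lfloor\log_2R_k\rfloor,\qquad l_k=\hat m_{j_k},\qquad f_k=4R_k/l_k,$$
and prescribe
$$F=f_k\ \text{ on }[R_k/2,3R_k],\qquad F=-Af_k\ \text{ on }[-4R_k,-R_k].$$
The bounds on $R_{k+1}$ give $j_{k+1}-j_k\in\{8,9\}$. Hence $l_k/2\le l_{k+1}\le2l_k$ and $f_{k+1}>f_k$.

Start with $s_0=s_1=1$ and $\lambda_1=l_1/32$. We maintain, for $n=2k-1$,
$$s_n=R_k,\qquad0\le\delta_n\le R_k,\qquad\lambda_n\le l_k/32.\tag{18}$$
Here $g_n=\lambda_nFc_n$, because $\mathcal K=\mathbb R$. By (18), both $b_n$ and $c_n$ lie in $[7R_k/8,2R_k]$, so $Fb_n=Fc_n=f_k$. Choose $\zeta_n=l_k-\lambda_n$ and $\zeta_{n+1}=2^{-k}$. Then $\lambda_{n+1}=l_k$, and (2) gives $\delta_{n+1}\in[-R_k/8,R_k]$. Consequently
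$$b_{n+1}\in[3R_k/4,3R_k],\qquad c_{n+1}=b_{n+1}-4R_k\in[-4R_k,-R_k].$$
It follows that
$$\delta_{n+2}=\theta_{n+1}\delta_{n+1}+256R_k,\qquad\lambda_{n+2}=\frac{\mu l_k}{1+A}\le\frac{l_k}{64}.$$
Thus $R_{k+1}:=s_{n+2}$ lies in $[256R_k,259R_k]$, and (18) holds for $k+1$. The increments are summable and $s_n\to\infty$.

Set $F(0)=0$ and interpolate linearly on the remaining intervals. Then $F$ is nondecreasing and locally Lipschitz. Put $R_0=0$. For $R_{k-1}\le|x|\le R_k$,
$$|F(x)|\le Af_k\le2^{j_k+3}A/m_{j_k}\le\omega(R_{k-1})\le\omega(|x|).\qquad∎$$

### 4.2 Size of the increments

Let $\mathbf f=(1,3)$ and $\mathbf e=(-2,1)$, and define on $\mathbb R^2$
$$\mathcal K=\{(x,y):0\le y\le x\},\qquad Fs=\min\{1,\langle\mathbf f,s\rangle\}\,\mathbf f+\langle\mathbf e,s\rangle_+\,\mathbf e.\tag{19}$$
The operator $F$ is the gradient of a convex function, it is $15$-Lipschitz, and $F(0)=0$. For $s\in\mathcal K$ we have
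$$\langle\mathbf f,s\rangle\ge\|s\|,\qquad\langle\mathbf e,s\rangle\le-\|s\|/\sqrt2.\tag{20}$$
In particular $Fs=\mathbf f$ whenever $s\in\mathcal K$ and $\|s\|\ge1$.

**Theorem 4.2.** *Let $\rho=1$, $\alpha_n=\beta_n=0$ and $\mu\in(0,1)$, so that Assumption 2 holds. Put $A=\sqrt{15\log(4/\mu)}$. For problem (19), there are starting values and increments*
$$0\le\zeta_n\le Z(n):=n^{-1}\exp\big(3A\sqrt{\log n}\big)$$
*for which $\{s_n\}$ is unbounded.*

*Proof.* Take $\lambda_1=1$, so that $\underline\lambda=\mu/15$. Let $\Lambda(X)=\exp(A\sqrt{\log X})$. Suppose that
$$s_n=(X,0),\qquad\lambda_n\le\Lambda(X),\qquad n\le X/\underline\lambda.\tag{21}$$
We show that if $X$ exceeds a threshold depending only on $\mu$, admissible increments lead to a later index where (21) holds with some $X'\ge X^2$. Starting from $s_0=s_1=(X,0)$ and repeating then proves the theorem. Write $\Lambda=\Lambda(X)$, and note that $\Lambda\to\infty$ and $\Lambda=X^{o(1)}$ as $X\to\infty$.

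*Step 1: the stepsize grows.* Let $M=\lfloor X/\Lambda\rfloor$, $m=n+M$, and $l=2X/M-\lambda_n\in[\Lambda,3\Lambda]$. Choose
$$\zeta_k=\frac{l-\lambda_n}{M-1}\le\frac{4\Lambda^2}{X}\qquad(n\le k\le m-2),$$
and $\zeta_k=0$ for the rest of the cycle. All stepsizes in the cycle are then at most $3\Lambda$.

These increments are admissible. Indeed, $\log Z(k)$ is concave in $\log k$. So for $1\le k\le X_1:=(1+1/\underline\lambda)X$,
$$Z(k)\ge\min\{Z(1),Z(X_1)\}\ge\min\{1,\Lambda^3/X_1\}\ge4\Lambda^2/X.$$

If $s_k=(x,0)$ and $x-\lambda_k\ge1$, then $s_{k+1}=c_k=(x-\lambda_k,0)$ and $\lambda_{k+1}=\lambda_k+\zeta_k$. The arithmetic progression of $M$ terms from $\lambda_n$ to $l$ has sum $X$. Hence $s_{m-1}=(l,0)$ and $\lambda_{m-1}=l$. Then $c_{m-1}=0$, so
$$s_m=(l,3l),\qquad\lambda_m=\mu l/\sqrt{10}\ge\mu\Lambda/4.$$

*Step 2: a run of long steps.* Suppose that $s_k=(x,y)$ with $|x|\le y/3$ and $y\ge18$, and that $\lambda=\lambda_k\ge6$. Put $\phi=y-2x\ge y/3$. Then $Fs_k=\mathbf f+\phi\mathbf e$, and
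$$s_k-\lambda Fs_k=(x-\lambda+2\lambda\phi,\ y-3\lambda-\lambda\phi).$$
The first coordinate is at least $\lambda\phi$ and the second is negative. Therefore
$$c_k=(x-\lambda+2\lambda\phi,0),\qquad Fc_k=\mathbf f,\qquad s_{k+1}=(x-\lambda,\lambda\phi).$$
Since $|x-\lambda|\le\lambda y/9\le\lambda\phi/3$, the point $s_{k+1}$ satisfies the same conditions as $s_k$. Since $\|s_k-c_k\|\ge\lambda\phi$ and $\|Fs_k-Fc_k\|=\sqrt5\,\phi$, we have $\lambda_{k+1}\ge\mu\lambda_k/4$.

Let $J=\lfloor\log\Lambda/(2\log(4/\mu))\rfloor$. By induction, $\lambda_k\ge\sqrt\Lambda$ for $m\le k<m+J$. The second coordinate of $s_{m+J}$ is thus at least
$$(\sqrt\Lambda/3)^J=X^{15/4-o(1)}\ge X^3.$$

*Step 3: the iterates return to $\mathcal K$ far from the origin.* Call $s$ *near* if $\operatorname{dist}(s,\mathcal K)\le\|s\|/10$. Applying (20) to $P_{\mathcal K}s$ shows that a near point satisfies $\langle\mathbf e,s\rangle\le0$ and $\langle\mathbf f,s\rangle\ge\|s\|/2$. In particular, none of $s_m,\dots,s_{m+J}$ is near.

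If $s_k$ is not near, then $\|d_k\|\ge\|s_k\|/10$, and so $H_k(0)\le CD_k^2$. If $k$ is also regular, (7) shows that step $k$ contracts $H_k(0)$ by a fixed factor. From index $m$ on the increments vanish, so Lemma 3.1 allows at most $C\log\Lambda$ long indices. By (7) and (13), each of them multiplies $H_k(0)$ by at most $C\Lambda^4$. Also $H_m(0)\le C\Lambda^2$. Hence there is an integer $N=O(\log^2\Lambda)$, with $N>J$, such that $\|s_{m+N}\|<1$ unless one of $s_m,\dots,s_{m+N}$ is near.

Let $\ell(x,y)=x+y$. We can write $s_{k+1}=s_k-\nu_k-\lambda_kFc_k$, where $\nu_k=s_k-\lambda_kFs_k-c_k\in N_{\mathcal K}(c_k)$. Here $\ell(\nu_k)\le0$ because $c_k+(1,1)\in\mathcal K$, and $\ell(Fc_k)\le4$. Therefore
$$\ell(s_k)\ge\tfrac23X^3-12\Lambda N\ge\tfrac12X^3\qquad(m+J\le k\le m+N).$$

It follows that some $s_k$ with $m+J<k\le m+N$ is near and has $\|s_k\|\ge X^3/3$. For this index $Fs_k=\mathbf f$, and
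$$\|c_k\|\ge\tfrac9{10}\|s_k\|-3\sqrt{10}\,\Lambda\ge X^3/4.$$
Thus $Fc_k=\mathbf f$, and $s_{k+1}=c_k=(x_0,y_0)\in\mathcal K$ with $x_0\ge X^3/6$.

The following steps have the form $(x,y)\mapsto(x-\lambda,(y-3\lambda)_+)$, with constant $\lambda\in[\underline\lambda,3\Lambda]$. After at most $1+x_0/(3\underline\lambda)$ of them, the iterate is $(X',0)$ with
$$X'\ge\tfrac23x_0-3\Lambda\ge\tfrac12x_0\ge X^2.$$
Its index is at most $O(X)+2X'/(3\underline\lambda)\le X'/\underline\lambda$, and its stepsize is at most $3\Lambda\le\Lambda(X')$. This is (21) for $X'$. ∎

## 5. Conclusion

With summable increments, GAME needs no Lipschitz condition, and (10) describes exactly which growth bounds guarantee convergence. For monotone Lipschitz operators it tolerates increments of harmonic size, including those used in the first experiment of [1], and the limit of this tolerance lies at the scale $n^{-1}\exp(\Theta(\sqrt{\log n}))$. We have not determined the critical constant in that exponent, and we do not claim that the parameter condition (1) is optimal. Whether the two relaxations can be made simultaneously is left open.
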